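\documentclass[12pt]{article}
\usepackage{amssymb}
\usepackage{amsmath}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fk}{\mathfrak{k}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\fn}{\mathfrak{n}}
\newcommand{\ft}{\mathfrak{t}}
\newcommand{\fs}{\mathfrak{s}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\fb}{\mathfrak{b}}
\newcommand{\fh}{\mathfrak{h}}
\newcommand{\A}{\mathcal{A}}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator*{\pf}{Pfaff}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{remark}{Remark}
\begin{document}
\title{Asymptotic exactness of Mehta-Pandey integrals over compact normal homogeneous spaces: a classification.}
\author{Claude}
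\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tribe and Zaboronski proved that an integral over $U(2n)/USp(2n)$, which arises from the real Ginibre ensemble, equals its leading stationary phase approximation. They left open the reason for this. The phase is essentially the squared length of a Killing field, so the integral makes sense on any normal homogeneous space $G/K$ with $G$ and $K$ compact and connected. We consider Killing fields generated by regular elements of the Lie algebra of $G$, and discard factors of $G$ to which $K$ projects trivially. We prove that the integral is then asymptotically exact if and only if $(G,K)$ is a pair of minimal rank. For these pairs we derive, from the Duistermaat-Heckman formula on adjoint orbits, a localisation formula in which the Gaussian can be replaced by any $K$-invariant Schwartz function. For all other pairs we prove that the expansion at the minimum of the phase diverges factorially, and we find the growth rate of its coefficients.
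\end{abstract}

\section{Introduction and main results}
\subsection{The Mehta-Pandey integral and its generalisation.}\label{intro}
In the bulk scaling limit, the real eigenvalues of the real Ginibre ensemble form a Pfaffian point process \cite{BS}, \cite{FN}. Tribe and Zaboronski \cite{TZ14}, \cite{TZ} recovered this law from the integral
\begin{equation}\label{mp}
\int_{U(2n)} e^{-\frac{1}{2t}\Tr(H-H^R)^2}\,dU,\qquad H=UXU^\dagger,\quad H^R=JH^TJ^{-1},
\end{equation}
where $X=\Diag(x_1,\ldots,x_{2n})$ has distinct real entries and $J$ is the standard symplectic matrix. The integral goes back to Mehta and Pandey \cite{MP}; see also \cite{Kan2} for its evaluation as a Pfaffian. Theorem 3 of \cite{TZ} confirms a conjecture of Fyodorov: for imaginary $t$, the leading stationary phase approximation to (\ref{mp}) has no error. The proof computes the integral and its approximation separately and compares them. Remark 3 of \cite{TZ} leaves the cause of the agreement open, noting that $U(2n)/USp(2n)$ need not be symplectic, so that the Duistermaat-Heckman theorem \cite{DH} does not apply to it. The same paper raises the possibility of extending the calculation to other symmetric spaces.

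We work in a larger class of spaces. Let $G$ be a compact connected Lie group, with an invariant inner product on its Lie algebra $\fg$, and let $K$ be a closed connected subgroup. Write $\fg=\fk\oplus\fm$ for the orthogonal decomposition and $P$, $Q$ for the projections onto $\fk$, $\fm$. Give $G/K$ the induced (normal) metric, with volume $\mu$. For $X\in\fg$ and $t\in\C\setminus\{0\}$ set
\begin{equation}\label{defI}
f_X(gK)=\tfrac12|Q\Ad_{g^{-1}}X|^2,\qquad I_t(X)=\int_{G/K}e^{-f_X/t}\,d\mu .
\end{equation}
Thus $2f_X$ is the squared length of the Killing field generated by $X$. For $U(2n)/USp(2n)$, with $\fg$ identified with the Hermitian matrices, $QH=\frac12(H+H^R)$, and (\ref{mp}) is a constant multiple of $e^{-2\Tr X^2/t}I_{-t/4}(X)$.

We call $I_t(X)$ \emph{asymptotically exact} if $f_X$ is a Morse-Bott function and, for all imaginary $t\neq0$,
\begin{equation}\label{exact}
I_t(X)=\sum_Z e^{-f_X(Z)/t}\int_Z\prod_j\left(\frac{2\pi t}{\lambda_j}\right)^{1/2}d\vol_Z .
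\end{equation}
Here $Z$ runs over the components of the critical set, the $\lambda_j$ are the eigenvalues of the Hessian normal to $Z$, and principal square roots are taken.

A simple ideal of $\fg$ contained in $\fm$ splits off as a Riemannian factor of a finite cover of $G/K$ and only adds a constant to $f_X$. \emph{We assume throughout that there is no such ideal.} Our aim is to find all pairs $(G,K)$ for which (\ref{exact}) holds with $X$ regular, to explain why it holds, and to describe how it fails for the other pairs.

Several cases besides (\ref{mp}) have been evaluated before. For $(K\times K)/K$, the integral (\ref{defI}) reduces to Harish-Chandra's \cite{HC}. For odd-dimensional spheres it is the normalising constant of the complex Bingham distribution \cite{Kent}. For $U(n)/O(n)$ it is given by a Pfaffian of error functions \cite{MP}, \cite{Kan1}. Necessary conditions for the exactness of stationary phase with a Morse phase were found by Kirwan \cite{Kir} and applied to spheres by Richards \cite{Ric}. The large order behaviour of $\beta$-deformed Itzykson-Zuber integrals, whose phase is linear in $X$, has recently been studied by Morikawa \cite{Mor}.

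Our tools have the following sources. Up to an elementary factor, (\ref{defI}) is Witten's integral of the exponentiated norm square of a moment map \cite{Wit}, for the action of $K$ on the adjoint orbit of $X$. Its reduction to a Cartan subalgebra of $\fk$ is of the kind used by Mehta and Pandey \cite{MP}, by Jeffrey and Kirwan \cite{JK}, and, for projections of orbital measures, by Collins and McSwiggen \cite{CM}. The pairs of minimal rank were classified by Ressayre \cite{Res} in the theory of spherical varieties.

Subsection \ref{tools} introduces a rational function which controls the integral, and subsection \ref{mains} states the results. Section \ref{proofs} contains the proofs.

\subsection{Root data and pairs of minimal rank.}\label{tools}
Choose maximal tori $S\subset K$ and $T\subset G$ with $S\subset T$, and denote their Lie algebras by $\fs$ and $\ft$. Since $P$ commutes with $\ad\fs$, it maps $\ft$ onto $\fs$. Hence
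\[
\ft=\fs\oplus\fa,\qquad \fm=\fa\oplus\fn,
\]
where $\fa=\ft\cap\fm$ and $\fn$ is the orthogonal complement of $\fa$ in $\fm$. Let $\Phi\subset\ft$ and $\Psi\subset\fs$ be the root systems of $G$ and $K$, with positive systems $\Phi^+$, $\Psi^+$ and Weyl groups $W$, $W_K$. We write $\beta(Y)=\langle\beta,Y\rangle$, so that $Y\in\ft$ acts on the root space $\fg_\beta\subset\fg_\C$ by $i\beta(Y)$. As $I_t$ is invariant under conjugation, we take $X\in\ft$. It is \emph{regular} if $\beta(X)\neq0$ for all $\beta\in\Phi$.

Let $\Phi_0$ be the set of roots in $\Phi$ which vanish on $\fs$, and put
\begin{equation}\label{defOm}
\Pi=\prod_{\beta\in\Phi^+\setminus\Phi_0}\beta,\qquad \pi_K=\prod_{\alpha\in\Psi^+}\alpha,\qquad
\Omega(y)=\frac{\pi_K(y)^2}{\Pi(y)}\quad(y\in\fs).
\end{equation}
Up to sign, $\Pi|_{\fs}$ is $\pi_K$ times the product of the non-zero weights of $\fs$ in $\fm_\C$, one from each pair $\pm\lambda$, counted with multiplicity. We write $N=\deg\Pi-\deg\pi_K$ for the number of these factors. The poles of $\Omega$ lie on hyperplanes through the origin, which we call \emph{polar}. Its zeros lie on root hyperplanes of $K$. Each element of $W_K$ preserves $\Omega$ up to sign.

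We say that $(G,K)$ has \emph{minimal rank} if $(\fg_\C,\fk_\C)$ is isomorphic to a direct sum of a pair of abelian algebras and of pairs from the list
\begin{equation}\label{list}
\begin{gathered}
(\fh,\fh),\qquad(\fh\oplus\fh,\fh),\qquad(\mathfrak{sl}_{2n},\mathfrak{sp}_{2n}),\ n\geq2,\\
(\mathfrak{so}_{2n},\mathfrak{so}_{2n-1}),\ n\geq4,\qquad(\mathfrak{so}_7,\mathfrak{g}_2),\qquad(\mathfrak{e}_6,\mathfrak{f}_4).
\end{gathered}
\end{equation}
Here $\fh$ is simple, and is embedded diagonally in $\fh\oplus\fh$. We shall use Ressayre's classification \cite[Theorem A]{Res} in the following form. Suppose that $\fg$ is semisimple, that $\fk$ is simple, and that some Borel subalgebra $\fb\subset\fg_\C$ satisfies
\begin{equation}\label{borel}
\fs\subset\fb,\qquad \fb+\fk_\C=\fg_\C .
\end{equation}
Then $(\fg_\C,\fk_\C)$ is one of the pairs (\ref{list}).

Below, $C$ stands for a positive constant depending only on $G$, $K$ and the inner product, not necessarily the same at each occurrence. Haar measures have total mass one.

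\subsection{Results}\label{mains}
The first statement is algebraic.

\begin{lemma}\label{lm1}
The function $\Omega$ is a polynomial if and only if $(G,K)$ has minimal rank. In that case $P$ maps $\Phi$ onto $\Psi$, and $\Psi=\Psi_1\sqcup\Psi_2$, where the only root over $\alpha\in\Psi_1$ is $\alpha$ itself, and there are exactly two roots $\alpha',\alpha''$ over each $\alpha\in\Psi_2$.
\end{lemma}

The description of the roots of a pair of minimal rank is in \cite[Section 4]{Res}. What we need is that it already follows from the absence of poles. For such a pair $\Phi_0$ is empty, so $T$ is the centraliser of $S$ and $W_K$ is a subgroup of $W$. Moreover $N=|\Psi_2^+|$, and we define a $W_K$-invariant polynomial on $\ft$ by
\[
D(Y)=\prod_{\alpha\in\Psi_2^+}\alpha'(Y)\alpha''(Y).
\]
The Abel transform of a function $\psi$ on $\fm$ is
\[
\A\psi(a)=\int_{\fn}\psi(a+\xi)\,d\xi,\qquad a\in\fa .
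\]

\begin{thm}[Localisation]\label{thm1}
Let $(G,K)$ have minimal rank and let $X\in\ft$ be regular.

\noindent(a) The function $f_X$ is Morse-Bott. Its critical set is a disjoint union of tori isometric to $T/S$, indexed by $w\in W_K\backslash W$. On the torus indexed by $w$, $f_X=\frac12|QwX|^2$, and the normal Hessian has the eigenvalues $\alpha'(wX)\alpha''(wX)$, $\alpha\in\Psi_2^+$, each taken twice.

\noindent(b) For every $K$-invariant Schwartz function $\psi$ on $\fm$,
\begin{equation}\label{loc}
\int_{G/K}\psi(Q\Ad_{g^{-1}}X)\,d\mu(gK)=\vol(T/S)\sum_{w\in W_K\backslash W}\frac{\A\psi(QwX)}{D(wX)} .
\end{equation}
The same holds for every $K$-invariant Borel function for which all the integrals in (\ref{loc}) converge absolutely.

\noindent(c) The integral $I_t(X)$ is asymptotically exact, and for all $t\in\C\setminus\{0\}$
\begin{equation}\label{gauss}
I_t(X)=\vol(T/S)\,(2\pi t)^N\sum_{w\in W_K\backslash W}\frac{e^{-|QwX|^2/2t}}{D(wX)} .
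\end{equation}
\end{thm}

For the non-trivial pairs in (\ref{list}) the data are as follows.
\begin{center}
\begin{tabular}{l|c|c|c}
$G/K$ & number of tori & $\dim T/S$ & $N$\\ \hline
$(K\times K)/K$ & $|W_K|$ & $\mathrm{rank}\,K$ & $|\Psi^+|$\\
$SU(2n)/USp(2n)$ & $(2n-1)!!$ & $n-1$ & $n(n-1)$\\
$SO(2n)/SO(2n-1)$ & $n$ & $1$ & $n-1$\\
$Spin(7)/G_2$ & $4$ & $1$ & $3$\\
$E_6/F_4$ & $45$ & $2$ & $12$
\end{tabular}
\end{center}
In the first three rows (\ref{gauss}) recovers the evaluations recalled in subsection \ref{intro}, and the fourth is a special case of the sphere $S^7$. We have not found the last in the literature. In the first row, (\ref{loc}) is a form of the convolution formula for adjoint orbits \cite{DRW}.

\begin{remark}
The proof of Theorem \ref{thm1} answers the question in Remark 3 of \cite{TZ}. The Duistermaat-Heckman formula does apply, after a Fourier transform on $\fm$. Each Fourier mode of $\psi$ gives an integral over the adjoint orbit of a point $a\in\fa$, and this orbit is symplectic. The dependence on $a$ of the denominators in the fixed point formula is a factor $D(a)$, which is cancelled by the radial Jacobian of $\fm$. The remaining integral over $\fa$ is a plain Fourier inversion.
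\end{remark}

Part (b) goes beyond the Gaussian case even for the space considered in \cite{TZ}. Take $J$ to be block diagonal with $2\times2$ blocks, so that $\fa$ consists of the matrices $a=\Diag(a_1,a_1,\ldots,a_n,a_n)$. Let $V(x)=\prod_{i<j}(x_j-x_i)$.

\begin{cor}\label{cor1}
Let $H$ be as in (\ref{mp}), let $\psi$ be as in Theorem \ref{thm1}(b), and suppose that $\A\psi(a)=\prod_{k=1}^nh(a_k)$. Then
\begin{equation}\label{pfaff}
\int_{U(2n)}\psi\Big(\frac{H+H^R}{2}\Big)dU=\frac{C}{V(x)}\pf_{1\leq i,j\leq2n}\Big[(x_j-x_i)\,h\Big(\frac{x_i+x_j}{2}\Big)\Big].
\end{equation}
In particular, for $n\geq2$ and Haar distributed $U$, the probability that $H+H^R$ is positive definite equals
\[
\frac{C}{V(x)}\pf_{1\leq i,j\leq2n}\big[(x_j-x_i)\max(x_i+x_j,0)^{2n-2}\big].
\]
\end{cor}

We turn to the remaining pairs, for which $\Omega$ has poles. Given a regular $X\in\ft$, let $W_*$ be the set of $w\in W$ which minimise $|QwX|$, and put $z_w=PwX$. Let $d$ be the distance between the set $\{z_w:w\in W_*\}$ and the union of the polar hyperplanes. Let $m$ be the largest order of a pole of $\Omega$ along a hyperplane at distance $d$ from this set.

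\begin{thm}[Divergence]\label{thm2}
Suppose that $(G,K)$ does not have minimal rank, and let $X\in\ft$ be regular. Then $d>0$, and there is an asymptotic expansion
\begin{equation}\label{series}
I_t(X)\sim t^Ne^{-\min f_X/t}\sum_{k\geq0}c_kt^k,\quad t\downarrow0,\qquad
c_k=\frac{C}{2^kk!}\sum_{w\in W_*}\frac{\Delta^k\Omega(z_w)}{\Pi(wX)},
\end{equation}
where $\Delta$ is the Laplacian on $\fs$ and $c_0>0$. For some $A=A(X)>0$,
\begin{equation}\label{growth}
c_k=(A+o(1))\,k^{m-1}\,\frac{(2k-1)!!}{d^{2k}},\qquad k\to\infty .
\end{equation}
\end{thm}

Theorem \ref{thm2} holds for every regular $X$, and does not assume that $f_X$ is Morse-Bott. It covers, for example, even-dimensional spheres, complex Grassmannians, flag manifolds and $U(n)/SO(n)$ for $n\geq2$. Together, the two theorems give the classification.

\begin{thm}[Classification]\label{thm3}
Let $K$ be a closed connected subgroup of a compact connected Lie group $G$, and suppose that no simple ideal of $\fg$ is orthogonal to $\fk$. For any invariant inner product on $\fg$, the following are equivalent.
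\begin{enumerate}
\item[(i)] $(G,K)$ has minimal rank.
\item[(ii)] $I_t(X)$ is asymptotically exact for every regular $X$.
\item[(iii)] $I_t(X)$ is asymptotically exact for some regular $X$.
\item[(iv)] For some regular $X$, the function $I_t(X)$, $t>0$, is a finite linear combination of functions $t^pe^{-q/t}$ with $p,q\in\R$.
\end{enumerate}
\end{thm}

So for regular $X$ there is no intermediate case in which a finite, non-zero number of corrections to (\ref{exact}) gives the exact answer.

\begin{remark}
Regularity cannot be dropped from Theorem \ref{thm2} or from (iv). Take $U(3)/SO(3)$ and let $X$ be a projection of rank one. Then $f_X=\frac14(1+|v^Tv|^2)$, where $v$ is uniform on the unit sphere of $\C^3$. A Gaussian integration gives $\E|v^Tv|^{2k}=1/(k+1)$. Hence $|v^Tv|^2$ is uniform on $[0,1]$, and $I_t(X)=Ct(e^{-1/4t}-e^{-1/2t})$.
\end{remark}

Lemma \ref{lm1}, Theorem \ref{thm1}, Corollary \ref{cor1}, Theorem \ref{thm2} and Theorem \ref{thm3} are proved, in this order, in Sections \ref{ss1}--\ref{ss5}.

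\section{Proofs.}\label{proofs}
Both Theorem \ref{thm1} and Theorem \ref{thm2} use the Duistermaat-Heckman formula for the adjoint orbit of a possibly singular point $y\in\ft$. Let $\Pi_y$ be the product of the positive roots which do not vanish at $y$. For regular $X\in\ft$ and $\zeta\in\C\setminus\{0\}$ the formula reads
\begin{equation}\label{hc}
\int_Ge^{\zeta\langle y,\Ad_gX\rangle}dg=C_y\sum_{w\in W}\frac{e^{\zeta\langle y,wX\rangle}}{\Pi_y(\zeta y)\,\Pi_y(wX)},
\end{equation}
where $C_y>0$ depends only on the set of roots vanishing at $y$. It can be read off from Harish-Chandra's identity \cite{HC}
\[
\pi_G(X)\pi_G(y')\int_Ge^{\langle y',\Ad_gX\rangle}dg=C\sum_{w\in W}\det(w)\,e^{\langle y',wX\rangle},\qquad y'\in\ft_\C,
\]
in which $\pi_G=\prod_{\beta\in\Phi^+}\beta$. Write $\pi_G=\pi_y\Pi_y$ and apply the operator $\pi_y(\partial)$ at $y'=\zeta y$. Since $\pi_y(\zeta y+\xi)=\pi_y(\xi)$, all the derivatives on the left must fall on $\pi_y$, and they produce the positive number $\pi_y(\partial)\pi_y$. On the right they produce $\pi_y(wX)$. Now (\ref{hc}) follows from $\det(w)\pi_G(X)=\pi_G(wX)$.

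\subsection{Lemma \ref{lm1}}\label{ss1}
For the pairs (\ref{list}), the $\fk_\C$-module $\fm_\C$ is respectively zero, the adjoint module, the traceless part of $\Lambda^2\C^{2n}$, the vector module $\C^{2n-1}$, and the irreducible modules of dimensions $7$ and $26$. In each case every non-zero weight is a root and has multiplicity one, so $\Omega$ is a polynomial. As $\Omega$ is multiplicative under direct sums, it is a polynomial for every pair of minimal rank.

For the rest of this section assume that $\Omega$ is a polynomial.

\subsubsection{Restriction of roots}
The non-zero weights of $\fs$ in $\fg_\C$ are the vectors $P\beta$, $\beta\in\Phi\setminus\Phi_0$. By assumption each of them is proportional to a root of $K$. Moreover, for $\alpha\in\Psi$, the weight spaces of $\fm_\C$ with weights $c\alpha$, $c>0$, have total dimension at most one.

Let $E$ be the sum of the weight spaces of $\fm_\C$ with weights in $\R\alpha$. It is a module for the subalgebra $\mathfrak{sl}_2\subset\fk_\C$ attached to $\alpha$. By the dimension bound it has at most one non-trivial irreducible summand, of dimension two or three. The inner product gives a non-degenerate invariant symmetric bilinear form on $E$, and hence on this summand. This excludes dimension two. So $\alpha$ is the only positive multiple of $\alpha$ which is a weight. We conclude that $P$ maps $\Phi\setminus\Phi_0$ onto $\Psi$ with fibres of size one or two. Define $\Psi_1$ and $\Psi_2$ by the size of the fibre.

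Let $e_\alpha\in\fk_\C$ be a unit root vector for $\alpha$. Then $[e_\alpha,\bar e_\alpha]$ is a non-zero multiple of $\alpha$. If $e_\alpha$ lies in a single root space $\fg_\beta$, this bracket is also a multiple of $\beta$. In that case $\beta\in\fs$, and so $\beta=P\beta=\alpha$. In particular, the fibre over $\alpha\in\Psi_1$ is $\{\alpha\}$.

Now let $\alpha\in\Psi_2$ and write $e_\alpha=e'+e''$ with $e'\in\fg_{\alpha'}$, $e''\in\fg_{\alpha''}$. Suppose that $e''=0$. Then $\alpha'=\alpha$ and $\alpha''=\alpha+\gamma$ with $0\neq\gamma\in\fa$. Reflecting $-\alpha''$ in the hyperplane orthogonal to $\alpha$ gives a third root $\alpha-\gamma$ in the fibre, which is impossible. By symmetry,
\begin{equation}\label{both}
e'\neq0,\qquad e''\neq0 .
\end{equation}
The component of $[e_\alpha,\bar e_\alpha]$ of $\ft$-weight $\alpha'-\alpha''$ is $[e',\overline{e''}]$, and it must vanish. Hence $\alpha'-\alpha''$ is not a root.

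If some $\gamma\in\Phi_0$ and $\beta\in\Phi\setminus\Phi_0$ were not orthogonal, one of $\beta\pm\gamma$ would be a root. It would lie in the same fibre as $\beta$ and differ from $\beta$ by a root, which we have just excluded. So $\Phi_0$ is the root system of a semisimple ideal $\fg_0$. This ideal commutes with $\fs$, and is therefore orthogonal to $\fs$. Since $\fk$ is the union of the $K$-conjugates of $\fs$, we get $\fg_0\subset\fm$. By our standing assumption $\Phi_0$ is empty. This proves the assertions about roots.

\subsubsection{The action of $\ft$}
For $\alpha\in\Psi_2$, complete $e_\alpha$ to an orthonormal basis $e_\alpha,\tilde e_\alpha$ of $\fg_{\alpha'}\oplus\fg_{\alpha''}$. Then $\tilde e_\alpha\in\fm_\C$. For $Y\in\ft$, the operator $-i\ad Y$ has in this basis the Hermitian matrix
\begin{equation}\label{matrix}
\begin{pmatrix}\alpha(Y)&\overline{b_\alpha(Y)}\\ b_\alpha(Y)&q_\alpha(Y)\end{pmatrix},
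\end{equation}
with entries linear in $Y$. The first entry is $\alpha(PY)=\alpha(Y)$ because $[\fa,\fk]\subset\fm$. The function $b_\alpha$ vanishes on $\fs$, and by (\ref{both}) it does not vanish identically on $\fa$. Taking determinants,
\begin{equation}\label{det}
\alpha'(Y)\alpha''(Y)=\alpha(Y)q_\alpha(Y)-|b_\alpha(Y)|^2 .
\end{equation}
In particular
\begin{equation}\label{neg}
\alpha'(a)\alpha''(a)=-|b_\alpha(a)|^2,\qquad a\in\fa .
\end{equation}
Fix a point $a_0\in\fa$ at which all the $b_\alpha$ are non-zero.

The map $e\mapsto(e+\bar e)/\sqrt2$ identifies $\C e_\alpha$ and $\C\tilde e_\alpha$ isometrically with real planes $\fk_\alpha\subset\fk$ and $\fm_\alpha\subset\fm$, and it commutes with $\ad Y$. Thus (\ref{matrix}) also describes the action of $\ft$ on $\fk_\alpha\oplus\fm_\alpha$. We have the orthogonal decomposition $\fn=\bigoplus_{\alpha\in\Psi_2^+}\fm_\alpha$.

\subsubsection{Identification of the pair}
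Every root of $G$ vanishes on the centre of $\fk$, so this centre is central in $\fg$. Let $\Psi^{(j)}$ be the irreducible components of $\Psi$, and let $\Phi^{(j)}$ be their preimages in $\Phi$. A sum or difference of roots from two different sets $\Phi^{(j)}$ does not project into $\Psi$, so it is not a root. The $\Phi^{(j)}$ are therefore the root systems of complementary ideals $\fg^{(j)}$ of $[\fg,\fg]$. The $j$-th simple ideal of $\fk_\C$ is generated by its root vectors, so it lies in $\fg^{(j)}_\C$. Hence we may assume that $\fg$ is semisimple and $\fk$ is simple.

Take a Borel subalgebra $\fb\supset\ft$ which contains every $\fg_\beta$ with $\beta(a_0)>0$. For $\alpha\in\Psi_2$, (\ref{neg}) shows that $\fb$ contains one of $\fg_{\alpha'}$, $\fg_{\alpha''}$. By (\ref{both}), $\fb+\fk_\C$ contains both. For $\alpha\in\Psi_1$ we have $\fg_\alpha\subset\fk_\C$. So (\ref{borel}) holds, and Ressayre's theorem completes the proof of Lemma \ref{lm1}.

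\subsection{Theorem \ref{thm1}}\label{ss2}
By Lemma \ref{lm1}, $\Omega$ is a polynomial, so all the conclusions of Section \ref{ss1} are available.

\subsubsection{Critical points}
Write $Y=\Ad_{g^{-1}}X$ and $z=PY$. For $\xi\in\fg$ we have $2f_X(ge^\xi K)=|X|^2-|Pe^{-\ad\xi}Y|^2$. Expanding in $\xi$,
\begin{equation}\label{taylor}
\begin{split}
f_X(ge^\xi K)={}&f_X(gK)+\langle\xi,[Y,z]\rangle\\
&+\tfrac12\langle[z,\xi],[Y,\xi]\rangle-\tfrac12|P[Y,\xi]|^2+O(|\xi|^3).
\end{split}
\end{equation}
So $gK$ is critical if and only if $[z,QY]=0$. This holds whenever $Y\in\ft$.

Conversely, let $gK$ be critical. Changing the representative $g$, we may assume that $z\in\fs$. Then
\[
QY\in\fa\oplus\bigoplus_{\alpha\in\Psi_2^+:\ \alpha(z)=0}\fm_\alpha .
\]
We now use the maximisation argument familiar from the conjugacy theorem for maximal tori. Change $g$ again, by an element of the stabiliser of $z$ in $K$, so as to maximise $\langle QY,a_0\rangle$. If $\alpha(z)=0$, then $\fk_\alpha$ lies in the Lie algebra of this stabiliser, so at the maximum $QY$ is orthogonal to $[\fk_\alpha,a_0]=\fm_\alpha$. Therefore $Y\in\ft$. As $X$ is regular, $g$ lies in the normaliser $N_G(T)$.

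The critical set is thus $N_G(T)K/K$. Since $K\cap N_G(T)=N_K(S)$ and $K\cap T=S$, it consists of $|W|/|W_K|$ disjoint translates of $TK/K\cong T/S$. On each of them $Y=wX$ for a unique coset $W_Kw$, and the tangent space is $\fa$.

Let $Y=wX$ and $\xi=\xi_0+\sum_\alpha\xi_\alpha$, with $\xi_0\in\fa$ and $\xi_\alpha\in\fm_\alpha$. By (\ref{matrix}) and (\ref{det}), the quadratic term of (\ref{taylor}) is
\[
\frac12\sum_{\alpha\in\Psi_2^+}\big(\alpha(Y)q_\alpha(Y)-|b_\alpha(Y)|^2\big)|\xi_\alpha|^2
=\frac12\sum_{\alpha\in\Psi_2^+}\alpha'(Y)\alpha''(Y)|\xi_\alpha|^2 .
\]
It is non-degenerate on $\fn$ because $X$ is regular. This proves (a). It also shows that the right hand sides of (\ref{exact}) and (\ref{gauss}) are equal.

\subsubsection{Radial integration on $\fm$}
We claim that for every integrable $K$-invariant continuous function $F$ on $\fm$,
\begin{equation}\label{polar}
\int_{\fm}F(\eta)\,d\eta=C\int_{\fa}F(a)\,(-1)^ND(a)\,da .
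\end{equation}
Let $M$ be the identity component of the centraliser of $\fa$ in $K$. The roots in $\Psi_1$ vanish on $\fa$, and $b_\alpha(a_0)\neq0$ for $\alpha\in\Psi_2$. So the tangent space of $K/M$ at the base point is $\bigoplus_{\alpha\in\Psi_2^+}\fk_\alpha$. Orient $\fa$ arbitrarily, and orient the planes $\fk_\alpha$, $\fm_\alpha$ as complex lines. Since $M$ and $K$ are connected, this gives $K$-invariant orientations of $K/M\times\fa$ and of $\fm$.

The map $(kM,a)\mapsto\Ad_ka$ from $K/M\times\fa$ to $\fm$ is proper. By (\ref{matrix}) and (\ref{neg}), its Jacobian is
\[
\prod_{\alpha\in\Psi_2^+}|b_\alpha(a)|^2=(-1)^ND(a).
\]
This is non-negative and not identically zero. So the map has positive degree, and almost every point of $\fm$ has exactly that many preimages. The change of variables formula gives (\ref{polar}).

\subsubsection{The localisation formula}
Write the Schwartz function $\psi$ as $\psi(\xi)=\int_{\fm}\hat\psi(\eta)e^{i\langle\eta,\xi\rangle}d\eta$. The function $\hat\psi$ is $K$-invariant. By (\ref{polar}), the left hand side of (\ref{loc}) equals
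\[
C\int_{\fa}\hat\psi(a)\,(-1)^ND(a)\int_Ge^{i\langle a,\Ad_gX\rangle}dg\,da .
\]
For almost every $a\in\fa$, the roots vanishing at $a$ are exactly those in $\Psi_1$. Then $\Pi_a=\pm D$, and (\ref{hc}) with $\zeta=i$ becomes
\[
(-1)^ND(a)\int_Ge^{i\langle a,\Ad_gX\rangle}dg=C\sum_{w\in W}\frac{e^{i\langle a,QwX\rangle}}{D(wX)} .
\]
Fourier inversion on $\fn$ gives
\[
\int_{\fa}\hat\psi(a)e^{i\langle a,QwX\rangle}da=(2\pi)^{-2N}\A\psi(QwX).
\]
Both $D$ and $\A\psi\circ Q$ are $W_K$-invariant. We have therefore proved (\ref{loc}) with $\vol(T/S)$ replaced by a constant $C_0$ independent of $\psi$ and $X$.

To find $C_0$, take $\psi(\xi)=e^{-|\xi|^2/2t}$ with $t>0$. Then $\A\psi(a)=(2\pi t)^Ne^{-|a|^2/2t}$, and we obtain (\ref{gauss}) with $C_0$ in place of $\vol(T/S)$. Let $t\downarrow0$ and compare this with Laplace's method, using (a). The dominant terms come from the minima of $f_X$, where $D(wX)>0$, so they do not cancel. Hence $C_0=\vol(T/S)$. This proves (\ref{loc}) for Schwartz functions, and (\ref{gauss}) for $t>0$. Both sides of (\ref{gauss}) are holomorphic in $t\neq0$, which gives (c).

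Finally, each integral in (\ref{loc}) is taken against a Radon measure on $\fm$. Average these measures over $K$. Then (\ref{loc}) says that a fixed linear combination of the averaged measures annihilates $C_c^\infty(\fm)$. So this combination vanishes, and the last assertion of (b) follows. Theorem \ref{thm1} is proved.

\subsection{Corollary \ref{cor1}}\label{ss3}
Here $\fs=\{x:x_{2k}=-x_{2k-1},\ 1\leq k\leq n\}$, and $\Psi_1$ consists of the roots $\pm(x_{2k}-x_{2k-1})$. Each pair $k<l$ gives two elements of $\Psi_2^+$, for which the products $\alpha'\alpha''$ are
\[
(x_{2k-1}-x_{2l-1})(x_{2l}-x_{2k}),\qquad(x_{2k-1}-x_{2l})(x_{2l-1}-x_{2k}).
\]
Hence $D(X)=V(x)/\prod_k(x_{2k}-x_{2k-1})$. The projection $QX$ has coordinates $a_k=(x_{2k-1}+x_{2k})/2$. The cosets in $W_K\backslash W$ correspond to the perfect matchings of $\{1,\ldots,2n\}$, and $V(wx)=\det(w)V(x)$. So the sum in (\ref{loc}) is $1/V(x)$ times the expansion of the Pfaffian in (\ref{pfaff}).

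Now let $\psi$ be the indicator of the positive definite matrices in $\fm$. Then $\A\psi(a)$ is the volume of a bounded set, which is empty unless all $a_k>0$. In that case the substitution $\xi\mapsto a^{1/2}\xi a^{1/2}$ multiplies the four real coordinates of the block $(k,l)$ of $\xi\in\fn$ by $\sqrt{a_ka_l}$. Therefore $\A\psi(a)=C\prod_k\max(a_k,0)^{2n-2}$, and the second claim follows from the first.

\subsection{Theorem \ref{thm2}}\label{ss4}
By Lemma \ref{lm1}, $\Omega$ has at least one polar hyperplane. Put $r=\dim\fs$ and $\delta=\min_w|QwX|$.

\subsubsection{Positivity at the dominant points}
Let $w\in W_*$ and $\beta\in\Phi\setminus\Phi_0$. The reflection in $\beta$ sends $wX$ to $wX-\kappa\beta$, where $\kappa=2\beta(wX)/|\beta|^2\neq0$. The elements of $W_*$ maximise $|PwX|$, so
\[
|z_w|^2\geq|z_w-\kappa P\beta|^2=|z_w|^2-2\kappa\beta(z_w)+\kappa^2|P\beta|^2 .
\]
Since $P\beta\neq0$, this forces $\beta(z_w)\beta(wX)>0$. Thus $\Pi(z_w)\Pi(wX)>0$, and in particular $d>0$. As $\pi_K$ divides $\Pi|_{\fs}$, we also have $\pi_K(z_w)\neq0$, and so
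\begin{equation}\label{pos}
\frac{\Omega(z_w)}{\Pi(wX)}>0,\qquad w\in W_* .
\end{equation}

\subsubsection{The asymptotic expansion}
For $t>0$ and $Y\in\fg$,
\[
e^{-|QY|^2/2t}=(2\pi t)^{-\dim\fk/2}\int_{\fk}e^{-|y-Y|^2/2t}dy .
\]
Average over the orbit of $X$ and apply the Weyl integration formula on $\fk$. This gives
\begin{equation}\label{hs}
I_t(X)=Ct^{-\dim\fk/2}\int_{\fs}\pi_K(y)^2\phi_t(y)\,dy,\qquad\phi_t(y)=\int_Ge^{-|y-\Ad_gX|^2/2t}dg .
\end{equation}
The distance from $y\in\ft$ to the orbit of $X$ is $\min_w|y-wX|$. Indeed, a nearest point commutes with $y$, so it lies in $\ft$ when $y$ is regular, and the general case follows by continuity. Hence $\phi_t(y)\leq\max_we^{-|y-wX|^2/2t}$. For $y\in\fs$,
\begin{equation}\label{pyth}
|y-wX|^2=|y-z_w|^2+|QwX|^2 .
\end{equation}

Let $B\subset\fs$ be a union of small open balls centred at the distinct points $z_w$, $w\in W_*$, whose closures are disjoint and avoid the zeros of $\Pi$. By (\ref{pyth}) there is $\epsilon>0$ such that $|y-wX|^2\geq\delta^2+\epsilon(1+|y|^2)$ for all $y\in\fs\setminus B$ and all $w\in W$. So the contribution of $\fs\setminus B$ to (\ref{hs}) is exponentially small relative to $e^{-\delta^2/2t}$.

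For $y\in B$ we have $\Pi_y=\Pi$. By (\ref{hc}) with $\zeta=1/t$, and since $\dim\fk=r+2\deg\pi_K$, the contribution of $B$ is
\[
Ct^N\sum_{w\in W}\frac{e^{-|QwX|^2/2t}}{\Pi(wX)}\int_B\Omega(y)\,\frac{e^{-|y-z_w|^2/2t}}{(2\pi t)^{r/2}}\,dy .
\]
The function $\Omega$ is smooth on the closure of $B$, so the terms with $w\notin W_*$ are also exponentially small relative to $e^{-\delta^2/2t}$. For $w\in W_*$, Taylor's formula shows that the integral has the asymptotic expansion $\sum_kt^k\Delta^k\Omega(z_w)/(2^kk!)$. This proves (\ref{series}) with $\delta^2/2$ in place of $\min f_X$. By (\ref{pos}), $c_0>0$. Therefore
\[
\min f_X=-\lim_{t\downarrow0}t\log I_t(X)=\delta^2/2 .
\]

\subsubsection{The nearest poles}
Fix $z=z_w$ with $w\in W_*$. Let $L$ run over the hyperplanes along which $\Omega$ has a zero or a pole. None of them contains $z$. Let $d_L$ be the distance from $z$ to $L$, let $\nu_L$ be the unit normal pointing from $z$ towards $L$, and put $\ell_L(u)=\langle\nu_L,u\rangle/d_L$. Let $m_L$ be the order of the pole along $L$, taken to be negative for a zero. Then, for small $s\in\C$,
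\begin{equation}\label{gen}
\frac{\Omega(z+su)}{\Omega(z)}=\prod_L\big(1-s\ell_L(u)\big)^{-m_L}=\sum_{j\geq0}p_j(u)s^j,
\end{equation}
where $p_j$ is a homogeneous polynomial of degree $j$ on $\fs$.

Let $\rho$ be the least value of $d_L$ over the polar hyperplanes, and call a polar hyperplane \emph{nearest} if $d_L=\rho$. Let $L$ be nearest. Distinct hyperplanes through the origin have non-parallel normals, so
\begin{equation}\label{sep1}
\rho\,|\ell_{L'}(\nu_L)|<1\quad\text{for every polar }L'\neq L .
\end{equation}
In particular the foot $y=z+\rho\nu_L$ of the perpendicular lies on no other polar hyperplane. We claim that also
\begin{equation}\label{sep2}
\rho\,\ell_{L'}(\nu_L)<1\quad\text{for every hyperplane $L'$ of zeros.}
\end{equation}
The reflection $\sigma$ in $L'$ belongs to $W_K$, so $\sigma L$ is polar. If $\rho\ell_{L'}(\nu_L)>1$, then $z$ and $y$ are strictly on opposite sides of $L'$. This gives $|z-\sigma y|<\rho$, contrary to the definition of $\rho$. If $\rho\ell_{L'}(\nu_L)=1$, then $y\in L'$, so $y\in\sigma L$, and hence $\sigma L=L$. Since $L'\neq L$, this means that $\nu_L\in L'$. But then $z=y-\rho\nu_L\in L'$, which is false. This proves (\ref{sep2}).

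Define
\[
A_L(u)=\prod_{L'\neq L}\left(1-\frac{\ell_{L'}(u)}{\ell_L(u)}\right)^{-m_{L'}} .
\]
By (\ref{sep1}) and (\ref{sep2}), this even function is continuous near $\pm\nu_L$, and
\begin{equation}\label{posA}
A_L(\nu_L)>0 .
\end{equation}

\subsubsection{Growth of the coefficients}
Let $\gamma$ be a standard Gaussian vector in $\fs$, and let $du$ be the uniform probability measure on the unit sphere of $\fs$. By (\ref{gen}),
\begin{equation}\label{mean}
\frac{\Delta^k\Omega(z)}{2^kk!\,\Omega(z)}=\E\,p_{2k}(\gamma)=\E|\gamma|^{2k}\int p_{2k}(u)\,du .
\end{equation}
By (\ref{sep1}) we can choose $0<\theta<\theta'<1$ with the following property: for each nearest $L$ and each polar $L'\neq L$, we have $\rho|\ell_{L'}(u)|<\theta$ on the set
\[
U_L=\{u:|u|=1,\ |\langle\nu_L,u\rangle|\geq\theta'\}.
\]
These sets are then disjoint.

For $u\in U_L$, the only possible pole of the product in (\ref{gen}) in the disc $|s|\leq\rho/\theta$ is $s=1/\ell_L(u)$, and its modulus is at most $\rho/\theta'$. The residue theorem on this disc gives, uniformly on $U_L$,
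\[
p_j(u)=\frac{j^{m_L-1}}{(m_L-1)!}\,\ell_L(u)^j\big(A_L(u)+O(j^{-1})\big),\qquad j\to\infty .
\]
For unit vectors outside all the $U_L$, the moduli of the poles are bounded below by a constant greater than $\rho$. Cauchy's estimate then gives $p_j(u)=O((\theta''/\rho)^j)$ uniformly, for some $\theta''<1$.

For a unit vector $\nu$,
\[
\int\langle\nu,u\rangle^{2k}du=\frac{(2k-1)!!}{\E|\gamma|^{2k}} .
\]
This is of order $k^{-(r-1)/2}$, so the region outside the $U_L$ is negligible in (\ref{mean}). The probability measures proportional to $\langle\nu,u\rangle^{2k}du$ concentrate at $\pm\nu$ as $k\to\infty$. It follows that
\begin{equation}\label{one}
\frac{\Delta^k\Omega(z)}{2^kk!}=\Omega(z)\,\frac{(2k-1)!!}{\rho^{2k}}\sum_{L\ \mathrm{nearest}}\frac{(2k)^{m_L-1}}{(m_L-1)!}\big(A_L(\nu_L)+o(1)\big).
\end{equation}

Substitute (\ref{one}) into the formula for $c_k$, for each $w\in W_*$. By (\ref{pos}) and (\ref{posA}), all the leading coefficients are positive, so no cancellation can occur. The dominant terms are those with $\rho=d$ and $m_L=m$. This gives (\ref{growth}), and Theorem \ref{thm2} is proved.

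\subsection{Theorem \ref{thm3}}\label{ss5}
Theorem \ref{thm1} shows that (i) implies (ii), and (ii) clearly implies (iii).

Assume (iii). For $t$ on the positive imaginary axis, the right hand side of (\ref{exact}) is a finite linear combination of functions $t^pe^{-q/t}$ with $p,q$ real. These functions and $I_t(X)$ are holomorphic on $\C\setminus(-\infty,0]$, so the identity extends to $t>0$. This is (iv).

Assume (iv), and suppose that (i) fails. The function $t^{-N}e^{\min f_X/t}I_t(X)$ is again a finite linear combination of functions $t^pe^{-q/t}$. By Theorem \ref{thm2} it is bounded as $t\downarrow0$, so no term with $q<0$ occurs. It is therefore a finite sum of powers of $t$ plus an exponentially small remainder. By the uniqueness of asymptotic expansions, only finitely many $c_k$ are non-zero. This contradicts (\ref{growth}), and Theorem \ref{thm3} is proved.

\begin{thebibliography}{99}
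\bibitem{BS} A. Borodin and C. D. Sinclair, The Ginibre ensemble of real random matrices and its scaling limits, Comm. Math. Phys. 291 (2009), 177--224.
\bibitem{CM} B. Collins and C. McSwiggen, Projections of orbital measures and quantum marginal problems, arXiv:2112.13908.
\bibitem{DRW} A. H. Dooley, J. Repka and N. J. Wildberger, Sums of adjoint orbits, Linear and Multilinear Algebra 36 (1993), 79--101.
\bibitem{DH} J. J. Duistermaat and G. J. Heckman, On the variation in the cohomology of the symplectic form of the reduced phase space, Invent. Math. 69 (1982), 259--268.
\bibitem{FN} P. J. Forrester and T. Nagao, Eigenvalue statistics of the real Ginibre ensemble, Phys. Rev. Lett. 99 (2007), 050603.
\bibitem{HC} Harish-Chandra, Differential operators on a semisimple Lie algebra, Amer. J. Math. 79 (1957), 87--120.
\bibitem{JK} L. C. Jeffrey and F. C. Kirwan, Localization for nonabelian group actions, Topology 34 (1995), 291--327.
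\bibitem{Kan1} T. Kanazawa, Unitary matrix integral for QCD with real quarks and the GOE-GUE crossover, arXiv:2006.10242.
\bibitem{Kan2} T. Kanazawa, Unitary matrix integral for two-color QCD and the GSE-GUE crossover in random matrix theory, Phys. Lett. B 819 (2021), 136416.
\bibitem{Kent} J. T. Kent, The complex Bingham distribution and shape analysis, J. Roy. Statist. Soc. Ser. B 56 (1994), 285--299.
\bibitem{Kir} F. Kirwan, Morse functions for which the stationary phase approximation is exact, Topology 26 (1987), 37--40.
\bibitem{MP} M. L. Mehta and A. Pandey, On some Gaussian ensembles of Hermitian matrices, J. Phys. A 16 (1983), 2655--2684.
\bibitem{Mor} O. Morikawa, Resurgence of Itzykson-Zuber integrals beyond the unitary group: Stokes constants from Dunkl kernels, arXiv:2612.20536.
\bibitem{Res} N. Ressayre, Spherical homogeneous spaces of minimal rank, Adv. Math. 224 (2010), 1784--1800; arXiv:0909.0653.
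\bibitem{Ric} D. St. P. Richards, Exact asymptotics for some probability distributions on compact manifolds, Ann. Statist. 23 (1995), 1582--1586.
\bibitem{TZ14} R. Tribe and O. Zaboronski, The Ginibre evolution in the large-$N$ limit, J. Math. Phys. 55 (2014), 063304.
\bibitem{TZ} R. Tribe and O. Zaboronski, Averages of products of characteristic polynomials and the law of real eigenvalues for the real Ginibre ensemble, arXiv:2308.06841.
\bibitem{Wit} E. Witten, Two dimensional gauge theories revisited, J. Geom. Phys. 9 (1992), 303--368.
\end{thebibliography}
\end{document}
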